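# Beyond a Single Layer: The Optimal Depth of Vertex-Then-Time Filtering on Slowly Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Evolving Graph Fourier Transform (EFT) of Bastos et al. is implemented by filtering each snapshot of a temporal graph and then filtering each node along time. We determine how many such layers, of unrestricted width, are needed to reproduce a filter $f(L)$ of the joint Laplacian. The error is the worst case over cyclic graph sequences with weighted degrees at most 1 whose Laplacians change by at most $\delta$ per step in operator norm.

For every continuous $f$, the optimal depth of a linear network equals the polynomial degree needed to approximate $f$ on its hardest short spectral window, up to absolute constant factors in depth and accuracy. The windows have width of order $\delta^{1/2}$ in the middle of the spectrum and $\delta^{2/3}$ at its ends. For $|f|\le1$ and accuracy of order $\varepsilon$, nonlinear layers that respect the connected components of each snapshot save at most a constant factor and an additive $O(\log(1/\varepsilon))$. For a smooth non-polynomial filter, the best error of $k$ linear layers is $\Theta(\delta^k)$ as $\delta\to0$.

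## 1 Introduction

A signal on a temporal graph varies both across edges and across time. The joint Laplacian $L$ measures both kinds of variation, and operations such as denoising and band selection are filters $f(L)$. When the edges are fixed, the vertex and time parts of $L$ commute. One bank of graph filters followed by one bank of time filters then approximates any continuous joint filter.

Bastos et al. (2024) carry this decomposition over to evolving edges. They support it with a pseudospectral estimate that is linear in the rate of change and grows with the numbers of nodes and snapshots. Their model applies a Chebyshev filter to every snapshot and then a Fourier multiplier along time, and they observe that such layers can be stacked. This leaves open how much accuracy stacking can recover.

We answer this question for every continuous filter by reducing it to polynomial approximation in one variable. Our results concern the implemented filtering layer, rather than the EFT basis. We count layers and place no limit on width or coefficient size.

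For the slowly evolving graphs defined in Section 3, our contributions are:

- We characterize the optimal depth of linear networks, with constants independent of the filter, the accuracy, the rate of change and the size of the graph (Theorem 1).
- We extend the lower bound, with an additive logarithmic loss, to nonlinear networks whose vertex stages stay within connected components (Theorem 2).
- We find the exact order of the error at each fixed depth for smooth filters (Theorem 3), and the optimal depths for Tikhonov denoising and a band-pass filter (Corollary 1).

## 2 Related Work

**Spectral Graph Transforms:** Hammond et al. (2011) apply graph filters through Chebyshev polynomials. Loukas & Foucard (2016) and Grassi et al. (2018) develop joint filters for fixed edges. A polynomial in $L$ also works for evolving edges, but its degree gains nothing from slow evolution.

**Expressivity and Depth:** Gao & Ribeiro (2022) compare orders of graph and time processing by the graphs they distinguish. Marisca et al. (2025) compare them through sensitivity bounds on a fixed graph. Najafgholizadeh & Afsharchi (2026) study approximation limits of spectral networks on lattices. Closest in spirit to Theorem 1, Montanaro & Shao (2023) relate the query complexity of a matrix function to its approximate degree on the whole spectral interval. Here, arbitrary polynomials in either part of $L$ have unit cost, and the relevant degree is local.

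**Operator Splitting:** Noncommuting splittings are studied for alternating direction methods (Widlund, 1966), product formulas (Childs et al., 2021) and their linear combinations (Aftab et al., 2024). The case $k=1$ of the upper bound in Theorem 3 is the standard Trotter estimate. We know of no earlier matching depth bounds for arbitrary filters on evolving graphs.

Several of our tools are classical. The correction series is Levi's (1907) parametrix method. The lower bounds use the two-projection model (Halmos, 1969) and the Floquet–Bloch decomposition. The reduction from nonlinear to linear local maps comes from team decision theory (Radner, 1962; Gattami et al., 2012).

## 3 Preliminaries

**Temporal Graphs:** A temporal graph is a sequence $(G_t)_{t\in\mathbb Z_T}$, $T\ge3$, of undirected graphs on a common finite node set, with nonnegative weights and weighted degrees at most 1. Their Laplacians $L_t$ have spectrum in $[0,2]$. For $0<\delta\le1$, the sequence is *$\delta$-slow* if $\|L_{t+1}-L_t\|\le\delta$ for all $t\in\mathbb Z_T$, including the step that closes the cycle. With $S$ the time shift, put
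$$A=2I-S-S^{-1},\qquad B=\bigoplus_tL_t,\qquad L=A+B .$$
The spectrum of $L$ lies in $[0,6]$.

The results also hold for normalized Laplacians. The upper bounds use only symmetry, slowness and the spectral range, and self-loops turn each $L_t$ above into a normalized Laplacian.

**Linear Networks:** A linear network of depth $k$ is a finite sum of products
$$h_k(S)g_k(B)\cdots h_1(S)g_1(B),$$
where the $g_i$ are real polynomials and the $h_i$ are real Laurent polynomials. This is the map computed by $k$ multichannel EFT filtering layers without activations. For continuous $f:[0,6]\to\mathbb R$, define
$$E_k(f,\delta)=\inf_{\mathcal N\text{ of depth }k}\ \sup_{\delta\text{-slow graphs}}\|f(L)-\mathcal N\|.$$
Complex coefficients do not help, since we may take real parts.

**General Networks:** A general layer acts on features of any finite dimension in two stages. First, the feature at $(v,t)$ becomes a function of the time-$t$ features on the component of $v$ in $G_t$. Second, it becomes a function of the features of $v$ at all times. These are arbitrary Borel functions, which may depend on $v$, $t$ and the entire temporal graph. This covers message passing within snapshots, node-wise MLPs and attention along time.

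Let $E_k^{\rm gen}(f,\delta)$ be the infimum of those $\varepsilon$ for which every $\delta$-slow graph has a $k$-layer general network satisfying $\|\mathcal N(u)-f(L)u\|\le\varepsilon\|u\|$ for all real $u$. Clearly $E_k^{\rm gen}\le E_k\le\|f\|_\infty$.

**Common Notations:** Norms are Euclidean or operator norms. We write $\operatorname{dist}_n(f,I)$ for the least uniform error on $I$ of a polynomial of degree at most $n$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## 4 Theoretical Framework: An Approximation Perspective

Define the *resolution* at frequency $x\in[0,6]$ by
$$\ell(x)=\delta^{1/2}\bigl(\delta^{2/3}+d(x)\bigr)^{1/4},\qquad d(x)=\min(x,6-x).$$
For intuition, a temporal wave with small eigenvalue $x$ must be observed for about $\sqrt x/\ell$ steps to determine $x$ within $\ell$. The graph meanwhile drifts by $\delta\sqrt x/\ell$. The two uncertainties balance at $\ell^2=\delta\sqrt x$, until $x$ falls to the order of $\ell$ itself.

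A *$c$-window* is a closed interval $I\subset[0,6]$ with $|I|\le c\min_I\ell$. Put
$$e_n^c(f,\delta)=\sup_{I\text{ a }c\text{-window}}\operatorname{dist}_n(f,I).$$

We first show that one layer approximates the resolvent $R(z)=(z-L)^{-1}$ at this resolution, and that each correction costs one further layer. Let $\Pi_b$ be the spectral projections of $B$. For $z\notin[0,6]$, define
$$P(z)=\sum_b(z-b-A)^{-1}\Pi_b,\qquad K=BP-PB,\qquad R_m=P\sum_{j=0}^{m-1}K^j .$$
All proofs are in Appendix A.

**Lemma 1 (Correcting one layer).** We have $R_m=R(I-K^m)$. On $|z|=7$, $R_m$ is a series of words in $A,B$ of depth at most $m$, converging uniformly over all temporal graphs. On a $\delta$-slow graph, if $x\in[0,6]$, $y=|\operatorname{Im}z|\ge\ell(x)$ and $|z-x|\le3y$, then
$$\|K(z)\|\le40\,\ell(x)/y .$$

Two examples show that finer resolution must be paid for with depth. The first has only six nodes.

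**Lemma 2 (Rotating triangles).** If $I$ is a $\frac14$-window with $|I|\le\frac12\min_I d$, then $\operatorname{dist}_{2k}(f,I)\le E_k(f,\delta)$.

This lemma excludes the ends of the spectrum, where low-pass filters are hardest. The second example is a cycle whose even and odd edges are active in turn.

**Lemma 3 (Blinking cycle).** There is an absolute $c_0\in(0,\frac14]$ such that, for every $c_0$-window $I$ and all $k,n\ge1$,
$$\operatorname{dist}_n(f,I)\le E_k^{\rm gen}(f,\delta)+\|f\|_\infty\,200^k\,100^{-n}.$$

## 5 Constructing Networks of Optimal Depth

To build a network, we glue the best local polynomials into an entire function and insert $R_m$ into its Cauchy integral. The errors from different windows are almost orthogonal, so the number of windows does not enter the bound.

**Lemma 4 (Local polynomials suffice).** For each $c\in(0,1]$ there is a positive integer $C(c)$ such that $E_{C(c)n}(f,\delta)\le2e_n^c(f,\delta)$ for all continuous $f$, all $\delta\in(0,1]$ and all $n\ge1$.

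From now on, write $e_n=e_n^{c_0/4}$.

**Theorem 1.** There is an absolute integer $C$ such that, for every continuous $f:[0,6]\to\mathbb R$, every $\delta\in(0,1]$ and every $k\ge1$,
$$\boxed{\,E_{Ck}(f,\delta)\le2\,e_k(f,\delta)\qquad\text{and}\qquad e_{Ck}(f,\delta)\le7\,E_k(f,\delta).\,}$$

The theorem has no additive error term. We remove the one in Lemma 3 by using the upper bound to subtract the part of $f$ away from the spectral ends.

**Theorem 2.** Let $f$ be continuous with $\|f\|_\infty\le1$, and let $0<\varepsilon<1$. If $E^{\rm gen}_k(f,\delta)\le\varepsilon$, then $E_{k'}(f,\delta)\le4\varepsilon$ for $k'=C(2k+\lceil\log(1/\varepsilon)\rceil)$.

At a fixed depth, we can determine the exact exponent of $\delta$.

**Theorem 3.** Fix $k\ge1$.

1. If $f(x)=\int e^{i\tau x}\,d\mu(\tau)$ on $[0,6]$ for a finite complex measure $\mu$, then
$$E_k(f,\delta)\le\frac{(2\delta)^k}{(2k)!}\int\tau^{2k}\,d|\mu|(\tau).$$
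2. If $f\in C^{2k}[0,6]$, then
$$\liminf_{\delta\to0}\frac{E_k(f,\delta)}{\delta^k}\ge\frac{\max_{[2,4]}|f^{(2k)}|}{(2k)!}.$$
The lower limit is positive unless $f$ is a polynomial of degree less than $2k$.

In particular, $E_k(f,\delta)=\Theta_{f,k}(\delta^k)$ as $\delta\to0$ for every non-polynomial $f\in C^\infty[0,6]$.

## 6 Results and Discussion

**Denoising and band selection:** Let $D(f,\delta,\varepsilon)$ be the least $k\ge1$ with $E_k(f,\delta)\le\varepsilon$.

**Corollary 1.** For $\eta,\delta\in(0,1]$ and $0<\varepsilon\le1/400$,
$$D\Bigl(\frac{\eta}{\eta+x},\delta,\varepsilon\Bigr)\asymp1+\frac{\log(1/\varepsilon)}{\log(1+\sqrt\eta/\delta^{1/3})},$$
$$D\Bigl(\frac{\eta^2}{\eta^2+(x-3)^2},\delta,\varepsilon\Bigr)\asymp1+\frac{\log(1/\varepsilon)}{\log(1+\eta/\sqrt\delta)} .$$
General networks need the same order of depth when $\sqrt\eta/\delta^{1/3}$, respectively $\eta/\sqrt\delta$, is below a small absolute constant.

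For sharp filters, the comparison with global polynomial approximation is as follows, up to constant factors.

| Filter | Polynomial degree on $[0,6]$ | Optimal linear depth |
|---|---|---|
| Tikhonov, $\eta\le\delta^{2/3}$ | $\eta^{-1/2}\log(1/\varepsilon)$ | $\delta^{1/3}\eta^{-1/2}\log(1/\varepsilon)$ |
| Band-pass, $\eta\le\delta^{1/2}$ | $\eta^{-1}\log(1/\varepsilon)$ | $\delta^{1/2}\eta^{-1}\log(1/\varepsilon)$ |

**Effectiveness of stacking:** For a smooth non-polynomial filter, one linear layer has error of order $\delta$, however many channels it uses. Each further layer gains exactly one power of $\delta$. For $f(x)=\cos\tau x$ with $\tau\ge\pi/2$, the two constants in Theorem 3 differ only by $2^k$.

## 7 Conclusion

On slowly evolving graphs, the optimal depth of linear vertex-then-time filtering is a local polynomial degree. We have not optimized width or numerical conditioning. The nonlinear lower bound uses disconnected snapshots, so it does not cover attention across all nodes or message passing on the time-aggregated graph. Whether its additive logarithm can be removed remains open.

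## A Theoretical Proofs

The identity $\ell^4=\delta^2(\delta^{2/3}+d)$ gives
$$\delta^{2/3}\le\ell\le\sqrt2,\qquad|\ell(s)-\ell(x)|\le\tfrac14|s-x|,\qquad\ell(s)^4\le\ell(x)^4+\ell(x)^3|s-x|.\tag{1}$$
We also use Bernstein's growth estimate. For a polynomial $p$ of degree at most $n$ and any $\xi\in\mathbb C$,
$$|p(\xi)|\le(1+2|\xi|)^n\max_{[-1,1]}|p|.\tag{2}$$

**Reflection.** Given a $\delta$-slow graph with $T$ even, form the bipartite snapshots with biadjacency matrices $I-L_t$. Their degrees equal 1. Their Laplacians act as $L_t$ on symmetric signals and as $2I-L_t$ on antisymmetric signals, so they are $\delta$-slow.

After multiplication by $(-1)^t$, the new operators act on antisymmetric signals as $-S$, $2I-B$ and $6I-L$. A network for $f$ on the new graph therefore gives one for $f(6-\cdot)$ on the old graph, with the same depth and no larger error. For a general network, treat the two copies of a node as channels.

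All our examples have even $T$. In lower bounds we may thus assume that the interval under study is nearer to $0$ than to $6$, or equally near. Its left endpoint $x\le3$ then minimizes both $d$ and $\ell$ on it.

### A.1 Proof of Lemma 1

Writing $z-L=(z-b-A)+(b-B)$ gives $(z-L)P=I-K$. Hence $R_m=R(I-K^m)$. For $|z|=7$,
$$P=\sum_{r\ge0}z^{-r-1}\sum_{i=0}^r\binom riA^iB^{r-i},$$
and the norms in the inner sum total at most $6^r$. Expanding $PK^j$ gives products of $j+1$ factors of the form $PB^s$, each of depth one. This proves the depth claim.

For the norm bound, let $w=z-b$ with $b\in[0,2]$, and write $2-w=2\cosh(\gamma+i\phi)$ with $\gamma>0$. A Fourier expansion gives
$$(w-A)^{-1}=\sum_{r\in\mathbb Z}G_w(r)S^r,\qquad|G_w(r)|=\frac{e^{-\gamma|r|}}v,$$
where $v=|2\sinh(\gamma+i\phi)|=|w(w-4)|^{1/2}$.

Let $y_w\ge y$ be the distance from $w$ to $[0,4]$. Since $|\sinh(s+i\phi)|$ increases for $s\ge0$,
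$$y_w\le|2\cosh(\gamma+i\phi)-2\cos\phi|\le\gamma v .$$

Put $Z=\min(|z|,|z-6|)\ge y$. The point $a\in[0,4]$ nearest to $w$ satisfies $a\le|z|$ and $4-a\le|z-6|$. Thus $v^2\le(Z+y_w)(4+y_w)$, and so
$$v/y_w\le V/y,\qquad V=\sqrt{2Z(4+y)} .$$
Using $se^{-s}\le e^{-s/2}$, we get $|r|\,|G_w(r)|\le y^{-1}e^{-|r|y/(2V)}$ for every $b$.

Now $K=\sum_r[B,S^r]\sum_bG_{z-b}(r)\Pi_b$ and $\|[B,S^r]\|\le|r|\delta$. Summing over $r\neq0$ gives $\|K\|\le4\delta V/y^2$.

Finally, put $\ell=\ell(x)\le y$. Since $Z\le d(x)+3y$, we have $\delta\sqrt Z\le(1+\sqrt3)\ell^{3/2}y^{1/2}$. Also $4+y\le6y/\ell$. The claim follows from $4\sqrt{12}(1+\sqrt3)<40$. ∎

### A.2 Proof of Lemma 2

**The graph.** Let $0<\omega_1<\omega_2<\pi$ be rational multiples of $\pi$, and take $T$ even with $T\omega_1,T\omega_2\in2\pi\mathbb Z$. Define $a,\beta$ by
$$a=2-2\cos\omega_1,\qquad a+\beta=2-2\cos\omega_2.$$
Take $b\ge\beta$ with $2b/3+\beta\le1$. For $\theta\in(0,\pi/2)$, put $y=\frac23\beta\sin\theta\cos\theta$.

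The nodes form two triangles, $\{1,2\}\times\mathbb Z_3$. The edges of the first have weight $(b+\beta\sin^2\theta)/3-y$, and those of the second have weight $(b+\beta\cos^2\theta)/3-y$. Join $(1,r)$ to $(2,r')$ with weight
$$y\bigl[1-\cos\bigl((\omega_1-\omega_2)t+2\pi(r-r')/3\bigr)\bigr].$$
All weights are nonnegative, and all degrees are at most $2b/3+\beta$.

Decompose signals by the characters of $\mathbb Z_3$. On the trivial character, $L_t$ is constant in time. On $\chi(r)=e^{2\pi ir/3}$, it acts as
$$bI+\beta q_tq_t^*,\qquad q_t=(e^{i\omega_1t}\sin\theta,\ e^{i\omega_2t}\cos\theta)^\top.$$
On $\bar\chi$ it acts as the conjugate matrix. The graph is therefore $\delta$-slow whenever $\beta(\omega_2-\omega_1)/2\le\delta$.

**The network.** The two signals $e^{i\omega_jt}\chi(r)$, supported on triangle $j$, span an invariant subspace. On it $S$ is diagonal, and
$$A=aI+\beta uu^\top,\qquad B=bI+\beta qq^\top,$$
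where $u=(0,1)^\top$ and $q=\pm(\sin\theta,\cos\theta)^\top$. The number $s=u^\top q$ ranges over $(-1,1)\setminus\{0\}$.

Each time filter is affine in $uu^\top$, and each vertex filter is affine in $qq^\top$. A depth-$k$ network $\mathcal N$ is therefore a combination of the identity and alternating products of at most $2k$ of these projections. Its coefficients do not depend on $s$.

The unit vector $v=(u+q)/\sqrt{2+2s}$ is an eigenvector of $L$ with eigenvalue $a+b+\beta(1+s)$. An alternating product $W$ of length $r$ has $v^\top Wv=s^{r-1}(1+s)/2$. Hence $v^\top\mathcal Nv$ is a polynomial in $s$ of degree at most $2k$, and
$$\operatorname{dist}_{2k}\bigl(f,[a+b,a+b+2\beta]\bigr)\le E_k(f,\delta).$$

**The parameters.** Write $I=[x,x+2\beta]$ with $x\le3$ and $\beta\le\min(x/4,\ell(x)/8)$. Choose $a=2x/3$ and $b=x/3$. Both constraints on $b$ hold strictly.

Since $a+\beta\le3$, the derivative of $2-2\cos\omega$ is at least $\sqrt a$ on $[\omega_1,\omega_2]$. Considering $x\le\delta^{2/3}$ and $x\ge\delta^{2/3}$ separately gives $\beta^2\le\delta\sqrt x/16$. Thus
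$$\beta(\omega_2-\omega_1)/2\le\beta^2/(2\sqrt a)<\delta.$$
Approximating the frequencies by rational multiples of $\pi$ and using continuity of $f$ completes the proof. ∎

### A.3 Proof of Lemma 3

Put $\varepsilon=E_k^{\rm gen}(f,\delta)$. We may assume $I\subset[x,x+c_0\ell]$, where $x\le3$ and $\ell=\ell(x)$.

**The graph.** Let $H=4\lceil\ell/\delta\rceil\le8\ell/\delta$ and $T=2H$. Define a $T$-periodic function by
$$w(t)=4c_0\ell\max(0,1-2|t|/H),\qquad|t|\le H .$$
On a cycle of even length $N$, give the edge $\{i,i+1\}$ weight $w(t+iH)$. Every snapshot is a matching. Weights change by at most $2c_0\delta$ per step, so the graph is $\delta$-slow if $c_0\le1/8$. Call its joint Laplacian $L^\circ$.

Put $\mu_j=2-2\cos(\pi j/H)$. Take the largest $j\le H/2$ with $\mu_j\le x$, and set $b=x-\mu_j\le\pi/2$. Join two copies of the graph by rungs of weight $b/2$. For small $c_0$, the degrees are at most 1. On antisymmetric signals the joint Laplacian is $L^\circ+b$.

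Treating the two copies as channels, we obtain for any $\varepsilon'>\varepsilon$ a map approximating $F=f(L^\circ+b)$ with relative error $\varepsilon'$. Its output at node $i$ depends only on inputs at nodes within distance $k$ of $i$.

**Reduction to a matrix.** Let $\mathcal M$ be the space of real matrices with this dependence pattern. For a centered Gaussian input with covariance $\Sigma$, the best mean-square prediction of each output from its permitted inputs is linear. Consequently,
$$\min_{M\in\mathcal M}\operatorname{tr}\bigl((F-M)\Sigma(F-M)^\top\bigr)\le\varepsilon'^2\operatorname{tr}\Sigma .$$
The objective is convex in $M$ and linear in $\Sigma$, and the set $\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}$ is compact and convex. The minimax theorem (Sion, 1958) gives one $M\in\mathcal M$ with $\|F-M\|\le\varepsilon'$.

**Decomposition.** Average $M$ over the symmetry $(i,t)\mapsto(i+1,t+H)$. For $\zeta^N=1$, consider the signals $((-1)^j\zeta)^i\varphi(t+iH)$. On them, $M$ acts as $M(\zeta)=\sum_{|r|\le k}M_r\zeta^r$, with $\|M_r\|\le\|M\|$. The matrix $L^\circ+b$ acts as $L(\zeta)=L_T+b+V(\zeta)$, where $L_T$ is the Laplacian of the time cycle and
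$$(V(\zeta)\varphi)(t)=\bigl(w(t)+w(t+H)\bigr)\varphi(t)-(-1)^j\bigl(\zeta w(t)+\zeta^{-1}w(t+H)\bigr)\varphi(t+H).$$

Restrict $L(\zeta)$ to even functions $\varphi$, which it preserves, and compress $M(\zeta)$ to them. Let $N\to\infty$ and $\varepsilon'\to\varepsilon$ along a subsequence on which the $M_r$ converge. Then
$$\|M(\zeta)-f(L(\zeta))\|\le\varepsilon\qquad(|\zeta|=1).$$
By the maximum principle, $\|M(\zeta)\|\le2\|f\|_\infty200^k$ on the annulus $\Omega=\{1/200\le|\zeta|\le200\}$.

**An isolated eigenvalue.** On even functions, $L_T$ has the simple eigenvalues $\mu_0,\dots,\mu_H$. The identity
$$\mu_{i+1}-\mu_i=4\sin\frac{\pi(2i+1)}{2H}\sin\frac\pi{2H}$$
shows that the gap $\Delta$ around $\mu_j$ is at least $2(j+1)/H^2$.

Moreover, $(j+1)/H\ge\ell^2/(16\delta)$. For $x\ge\delta^{2/3}$ this follows from $x\le12(j+1)^2/H^2$ and $\ell^2\le\delta\sqrt{2x}$. Otherwise it follows from $\ell^3\le2\delta^2$ and $H\le8\ell/\delta$. Therefore $\Delta\ge\ell/64$.

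The unit eigenvector $\varphi_j\propto\cos(\pi jt/H)$ satisfies
$$V(1)\varphi_j=0,\qquad\langle\varphi_j,V(\zeta)\varphi_j\rangle=\bar w(2-\zeta-\zeta^{-1}),\qquad\bar w=\sum_tw(t)\varphi_j(t)^2 .$$
The tent function $w$ has nonnegative Fourier coefficients and mean $c_0\ell$. Hence $\bar w\ge c_0\ell$.

On $\Omega$ we have $\|V(\zeta)\|\le804c_0\ell$, which is less than $\Delta/4$ for small $c_0$. Integrating the resolvent of $L(\zeta)$ over $|z-x|=\Delta/2$ then gives an analytic rank-one projection $\Pi(\zeta)$ of norm at most 2. Its eigenvalue is
$$\lambda(\zeta)=x+\bar w(2-\zeta-\zeta^{-1})+O(\|V(\zeta)\|^2/\Delta).$$
The remainder bound is Cauchy's estimate for the eigenvalue of $L_T+b+sV(\zeta)$ as a function of $s$. It is $O(c_0^2\ell)$, and we fix $c_0$ small enough that it is at most $\bar w$. Thus $\lambda$ is real on the unit circle, with $\lambda(1)=x$ and $\lambda(-1)\ge x+3\bar w$.

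**A polynomial approximation.** Put $\psi(\zeta)=\operatorname{tr}(M(\zeta)\Pi(\zeta))$. Then $|\psi|\le4\|f\|_\infty200^k$ on $\Omega$, and $|\psi-f\circ\lambda|\le\varepsilon$ on the unit circle.

Let $|z-x|\le100\bar w$. On $\partial\Omega$,
$$|\lambda(\zeta)-z+\bar w(\zeta+\zeta^{-1})|\le103\bar w<\bar w|\zeta+\zeta^{-1}|.$$
By Rouché's theorem, $\lambda(\zeta)=z$ has exactly two roots in $\Omega$, counted with multiplicity. Let $\Phi(z)$ be the mean of $\psi$ over them. The residue formula shows that $\Phi$ is analytic, and it obeys the same bound as $\psi$.

For $z\in(x,x+\bar w]$, the intermediate value theorem places one root on each open unit semicircle from $1$ to $-1$. Hence $|\Phi-f|\le\varepsilon$ on $[x,x+\bar w]\supset I$. On that interval, the degree-$n$ Taylor polynomial of $\Phi$ at $x$ differs from $\Phi$ by at most $\frac4{99}\|f\|_\infty200^k100^{-n}$. Its real part proves the lemma. ∎

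### A.4 Proof of Lemma 4

Put $\varepsilon=e_n^c(f,\delta)$ and $h=c\ell/20$.

**The windows.** Set $x_0=0$, $h_j=h(x_j)$ and $x_{j+1}=x_j+3h_j$. Retain the indices $j=1,\dots,\nu$ until $x_j$ or $J_j=[x_j-h_j,x_j+h_j]$ would leave $[0,6]$.

By (1), the $J_j$ are disjoint, and $W_j=[x_j-5h_j,x_j+5h_j]\cap[0,6]$ is a $c$-window. Also $J_j\subset W_{j-1}\cap W_j$ and $[x_\nu,6]\subset W_\nu$.

Write $\xi_j(z)=(z-x_j)/h_j$. For $x\in[0,6]$,
$$\sum_{j=1}^\nu\frac1{1+\xi_j(x)^2}\lesssim\int_0^6\frac{h(s)\,ds}{(h(s)+|s-x|)^2}\lesssim\int_{\mathbb R}\frac{du}{(1+|u|)^{7/4}}.\tag{3}$$
The first inequality compares term $j$ with the integral over $J_j$. For the second, put $u=(s-x)/h(x)$. Then (1) gives $h(s)\le h(x)(1+|u|)^{1/4}$ and $h(s)+|s-x|\ge h(x)(1+|u|)/2$. Let $C_1\ge1$ be an absolute bound for the sum in (3).

**Gluing.** Let $p_j$ be a best degree-$n$ approximant on $W_j$, and put $q_j=p_j-p_{j-1}$. Since $|q_j|\le2\varepsilon$ on $J_j$, (2) gives $|q_j(z)|\le2\varepsilon(1+2|\xi_j(z)|)^n$.

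Fix $a=3+\log(2C_1)$ and let $\sigma(\xi)=\frac12(1+\operatorname{erf}(\sqrt{an}\,\xi))$. Integrating the Gaussian along a horizontal ray shows that
$$|\sigma(\xi)-\mathbf 1_{\operatorname{Re}\xi>0}|\le\tfrac12|e^{-an\xi^2}|.\tag{4}$$
Define the entire function
$$g=p_0+\sum_{j=1}^\nu\sigma(\xi_j)\,q_j .$$

At a point $x\in[0,6]$, replace $\sigma(\xi_j)$ by the step function whenever $|\xi_j|>1$. Each replacement changes $g(x)$ by at most
$$\varepsilon e^{-(a-2)n\xi_j^2}\le\varepsilon e^{3-a}/(1+\xi_j^2),$$
so the total change is at most $\varepsilon/2$. What remains is a convex combination of at most two values $p_i(x)$, each with $x\in W_i$. Therefore $\|f-g\|_\infty\le3\varepsilon/2$.

**The network.** Let $Q_0$ be an antiderivative of $p_0$, and let $Q_j$ be the antiderivative of $\sigma(\xi_j)q_j$ vanishing at $x_j$. For $m\ge n+3$, define
$$\mathcal N=\frac1{2\pi i}\sum_{j=0}^\nu\oint_{|z|=7}Q_j(z)\,R_m(z)R_m(z)^\top\,dz .$$
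Transposition reverses words in the symmetric matrices $A$ and $B$. Each word in $R_mR_m^\top$ thus has the form $A^{i_1}B^{j_1}\cdots B^{j_{2m-1}}A^{i_{2m}}$. By Lemma 1, $\mathcal N$ is a uniform limit of linear networks of depth $2m$.

Since $R^\top=R$, we have $R^2-R_mR_m^\top=RYR$, where $Y=I-(I-K^m)(I-K^m)^\top$. If $\|K\|\le1$, then $\|Y\|\le3\|K\|^m$. Cauchy's formula for the derivative gives
$$g(L)-\mathcal N=\sum_{j=0}^\nu X_j,\qquad X_j=\frac1{2\pi i}\oint Q_j\,RYR\,dz .$$
The matrix $RYR$ is analytic off $[0,6]$ and is $O(|z|^{-m-2})$ at infinity. Hence $X_0=0$.

**The error.** Put $M=1600/c$. For $j\ge1$, consider the region $|\operatorname{Im}\xi_j|\le M+\frac12|\operatorname{Re}\xi_j|$. It is star-shaped about $x_j$, and on it (4) gives $|\sigma(\xi_j)|\le2e^{2aM^2n}$. Consequently, throughout the region,
$$|Q_j|\le4\varepsilon h_je^{2aM^2n}(1+2|\xi_j|)^{n+1}.$$
We may therefore deform the contour for $X_j$ to the four boundary rays, since the closing vertical segments contribute nothing in the limit.

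On these rays, let $s=|\operatorname{Im}\xi_j|\ge M$. Then $|\xi_j|\le3s$, and Lemma 1 gives $\|K\|\le M/(2s)$. For real $\lambda$, we have $|z-\lambda|\ge h_j$ and $|\lambda-x_j|\le4|z-\lambda|$. With $D_j=(I+\xi_j(L)^2)^{-1/2}$, it follows that
$$\|Ru\|=\|R^*u\|\le\sqrt{17}\,h_j^{-1}\|D_ju\| .$$

Since $|dz|=\sqrt5\,h_j\,ds$, the powers of $h_j$ cancel:
$$|\langle v,X_ju\rangle|\lesssim\varepsilon e^{2aM^2n}\|D_jv\|\|D_ju\|\int_M^\infty(7s)^{n+1}\Bigl(\frac M{2s}\Bigr)^mds .$$
The integral is at most $(7M)^{n+2}2^{-m}$. By (3), $\sum_jD_j^2\preceq C_1I$. Cauchy–Schwarz now gives
$$\|g(L)-\mathcal N\|\lesssim\varepsilon\,e^{2aM^2n}(7M)^{n+2}2^{-m}.$$
This is at most $\varepsilon/2$ when $m/n$ exceeds a constant depending only on $c$. Hence $E_{2m}(f,\delta)\le2\varepsilon$. ∎

### A.5 Proofs of Theorems 1 and 2

The first inequality of Theorem 1 is Lemma 4. For the second, put $\varepsilon=E_k(f,\delta)$ and $h=c_0\delta^{2/3}$.

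Consider a $(c_0/4)$-window $I$ with $\min_Id=x$. By (1), $|I|\le h/4+x/64$. If $x\le2h/3$, then $I$ lies in $[0,h]$ or $[6-h,6]$. Otherwise $|I|\le x/2$, and Lemma 2 gives $\operatorname{dist}_{2k}(f,I)\le\varepsilon$. It remains to treat the two end intervals.

**Isolating the ends.** Lemma 2 gives a polynomial $p$ of degree at most $2k$ with $|f-p|\le\varepsilon$ on $[2h/3,h]$. Let $\chi$ equal 1 on $[0,2h/3]$, vanish on $[3h/4,6]$, and be linear in between. Let $r$ be the sum of $\chi(f-p)$ and the analogous function at the endpoint 6.

Then $|f-r-p|\le\varepsilon$ on $[0,h]$, and likewise at the other end. Also $|r|\le\varepsilon$ on $[2h/3,6-2h/3]$. Hence $e_{2k}(f-r,\delta)\le2\varepsilon$. For $m=2C(c_0/4)k$, Lemma 4 and subadditivity give
$$E_m(r,\delta)\le E_m(f,\delta)+E_m(f-r,\delta)\le5\varepsilon .$$

**Bounding the remainder.** By Lemma 3, on each end interval $r$ has a degree-$n$ approximant with error at most
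$$\eta_n=5\varepsilon+\|r\|_\infty200^m100^{-n}.$$
Since $r=0$ on $[3h/4,h]$, the approximant is bounded by $\eta_n$ there. By (2), it is bounded by $15^n\eta_n$ on $[0,h]$. The same holds at the other end, so $\|r\|_\infty\le2\cdot15^n\eta_n$.

Take $n=4m$. As $2(200\cdot0.15^4)^m\le\frac14$, rearranging gives $\|r\|_\infty\le14\cdot15^{4m}\varepsilon$. Substituting this bound with $n=5m$ gives $\eta_{5m}\le6\varepsilon$. Adding back $p$ shows that $\operatorname{dist}_{5m}(f,[0,h])\le7\varepsilon$, and likewise at the other end. This proves Theorem 1.

For Theorem 2, apply Lemma 3 with $n=2k+\lceil\log(1/\varepsilon)\rceil$ to obtain $e_n(f,\delta)\le2\varepsilon$. Then use the first inequality of Theorem 1. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Let $U(\tau)=e^{i\tau A}e^{i\tau B}$ and $J(\tau)=i(BU(\tau)-U(\tau)B)$. Since $\|[A,B]\|\le2\delta$, we have $\|J(\tau)\|\le2\delta|\tau|$. From $U'=iLU-J$ we get
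$$e^{i\tau L}=U(\tau)+\int_0^\tau e^{i(\tau-s)L}J(s)\,ds .$$
Write $*$ for this convolution, and put $F_k=\sum_{j=0}^{k-1}U*J^{*j}$. Iterating gives
$$\|e^{i\tau L}-F_k(\tau)\|=\|(e^{i(\cdot)L}*J^{*k})(\tau)\|\le\frac{(2\delta)^k\tau^{2k}}{(2k)!}.$$
As in Lemma 1, every word in the series for $F_k$ has depth at most $k$. The series converges uniformly over graphs for bounded $\tau$.

Integrate against $\mu$. If the stated moment is finite, the last display also bounds the tails uniformly, so $\int F_k\,d\mu$ is a uniform limit of depth-$k$ networks. Every $f\in C^\infty[0,6]$ has such a measure, since it has a smooth compactly supported extension.

**Lower bound.** Use the graph and notation of A.2. The only alternating product of length $2k$ that can occur is $(uu^\top qq^\top)^k$. It contributes $s^{2k-1}$ to $u^\top\mathcal Nq$. A product of odd length $r$ contributes degree $r$, and one of even length $r\le2k-2$ contributes degree at most $r+1$. Thus $u^\top\mathcal Nq$ has degree at most $2k-1$ in $s$.

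On the other hand, with $x_0=a+b+\beta$,
$$u^\top f(L)q=\tfrac12\bigl[(1+s)f(x_0+\beta s)-(1-s)f(x_0-\beta s)\bigr].$$
Up to a uniform error $o(\beta^{2k})$, this is a polynomial of degree at most $2k+1$ whose coefficient of $s^{2k+1}$ is $\beta^{2k}f^{(2k)}(x_0)/(2k)!$. A monic polynomial of degree $2k+1$ has norm at least $4^{-k}$ on $[-1,1]$. Therefore
$$E_k(f,\delta)\ge\Bigl(\frac{\beta^2}4\Bigr)^k\Bigl(\frac{|f^{(2k)}(x_0)|}{(2k)!}-o(1)\Bigr).$$

For $x\in(2,3]$, take $a\to2$ and $b=x-2$. Then $\omega_2-\omega_1\sim\beta/2$, so slowness permits $\beta^2/4\sim\delta$. Reflection and continuity give the stated constant on $[2,4]$.

For any $x\in(0,3]$, taking $a\to2x/3$ and $b=x/3$ permits $\beta^2$ to be a fixed positive multiple of $\delta$, up to a factor $1+o(1)$. With reflection, the lower limit is positive whenever $f^{(2k)}\not\equiv0$. ∎

### A.7 Proof of Corollary 1

Chebyshev's formula (Achieser, 1956) states that, for $a>1$ and $\rho=a+\sqrt{a^2-1}$,
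$$\operatorname{dist}_n\bigl(1/(a-s),[-1,1]\bigr)=\rho^{-n}/(a^2-1).$$
After rescaling, for $\theta>0$ and $y_0\ge0$,
$$\operatorname{dist}_n\Bigl(\frac\theta{\theta+y},[y_0,y_0+m]\Bigr)=\frac\theta{\theta+y_0}\cdot\frac{\rho^{-n}}{a+1},\qquad a=1+\frac{2(\theta+y_0)}m .$$
This is at most $\rho^{-n}$, and it is at least $\rho^{-n-1}/2$ when $y_0=0$. Moreover, $\log\rho\asymp\log(1+\sqrt{a-1})$.

For the first filter, take $\theta=\eta$ and $u=\eta/\delta^{2/3}$. Every window has $m\le\delta^{1/2}(\delta^{2/3}+y_0)^{1/4}$, so $a-1\ge\min(u,u^{3/4})$. The longest window starting at 0 has $a-1\asymp u$. Both bounds correspond to $\log\rho\asymp\log(1+\sqrt u)$.

For the second filter, take $y=(x-3)^2$, $\theta=\eta^2$ and $u=\eta/\sqrt\delta$. The image of a window has $m\lesssim\sqrt{\delta y_0}+\delta$, so $a-1\gtrsim\min(u,u^2)$. A window of length $\asymp\sqrt\delta$ centered at 3 has $y_0=0$ and $a-1\asymp u^2$, and by symmetry its best approximant is a polynomial in $y$. Both bounds correspond to $\log\rho\asymp\log(1+u)$.

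Theorem 1 now gives the two formulas, in fact for all $\varepsilon\le1/100$. For general networks, Theorem 2 gives
$$C\bigl(2k+\lceil\log(1/\varepsilon)\rceil\bigr)\ge D(f,\delta,4\varepsilon).$$
When $u$ is below a small absolute constant, the right side exceeds twice the logarithmic term on the left. Hence $k\gtrsim D(f,\delta,\varepsilon)$. ∎
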